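# Stochastic LQ Optimal Control with Random Coefficients and a Degenerate or Unbounded Terminal Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the multidimensional stochastic linear-quadratic problem with bounded random coefficients and nonnegative weights, in the standard and the singular case. The terminal weight $G$ need be neither bounded nor uniformly positive. We assume only that $|G|$, and in the singular case also $|G^{-1}|$, has a moment of order greater than one. We classify all solutions of the stochastic Riccati equation with the same kind of integrability: they correspond bijectively to certain quadratic forms that vanish on bounded controls. There is either one such solution or uncountably many, and there is one exactly when the value does not depend on the integrability required of the controls. We then find the exact condition on the law of $G$ for uniqueness to hold for all coefficients (in the singular case, necessity is proved in state dimension at least two). For bounded $G$ in the singular case, it reads
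$$\int_0^1\log\mathbb P\big(\lambda_{\min}(G)\le\varepsilon^2\big)\,d\varepsilon=-\infty .$$
Finally, we give a problem with a terminal mean-field cost, in which $G$ is bounded and $G^{-1}$ has all moments, whose value is finite over $L^2$ controls and $-\infty$ over $L^r$ controls for every $1<r<2$.

## 1 Introduction

Throughout, $W$ is a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$ and $\mathbb F=\{\mathcal F_t\}$ is its augmented filtration. Consider the $\mathbb R^n$-valued state equation
$$dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad s\in[0,T],\quad X(0)=x, \tag{1.1}$$
and the cost functionals
$$\mathcal E(x,u)=\mathbb E\Big[\langle GX(T),X(T)\rangle+\int_0^T\ell\,ds\Big],\qquad \ell=\langle QX,X\rangle+\langle Ru,u\rangle,$$
$$J(x;u)=\mathcal E(x,u)+\langle\bar G\,\mathbb EX(T),\mathbb EX(T)\rangle-2\langle\zeta,\mathbb EX(T)\rangle .$$
The symmetric matrix $\bar G$ and the vector $\zeta$ are constant, and all other coefficients may be random. For $1<r\le\infty$, let $\mathcal U^r$ be the space of progressively measurable $\mathbb R^m$-valued processes with
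$$\|u\|_{\mathcal U^r}=\Big\|\Big(\int_0^T|u|^2ds\Big)^{1/2}\Big\|_{L^r}<\infty .$$

**Problem 1.** Given $x\in\mathbb R^n$ and $r\in(1,\infty]$, minimize $J(x;\cdot)$ over $\mathcal U^r$.

The associated stochastic Riccati equation (SRE) is
$$dP=-\big(PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q-\Theta^\top K\Theta\big)ds+\Lambda\,dW,\qquad P(T)=G, \tag{1.2}$$
where $K=R+D^\top PD$ and $\Theta=-K^{-1}(B^\top P+D^\top\Lambda+D^\top PC)$. As usual, the *standard case* means $R\ge\delta I$ and the *singular case* means $D^\top D\ge\delta I$, for some $\delta>0$.

Shao, Xu and Zhang [13] studied **Problem 1** in 2026, with $r=2$ and $G$ bounded. For $G\ge\delta I$ they proved that $P$ is uniformly positive in the standard case, and they obtained the sufficient condition for solvability
$$\bar G+\mathbb E[G^{-1}]^{-1}>0. \tag{1.3}$$
This condition does not involve $\delta$, and it makes sense whenever $G^{-1}$ is integrable. Moreover, in their portfolio model $G$ is the risk aversion matrix, and a state-dependent risk aversion need not have uniform bounds. We therefore ask: *what happens to the SRE and to **Problem 1** if the bounds on $G$ and $G^{-1}$ are replaced by integrability, and how much integrability keeps the theory intact?*

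The SRE goes back to Bismut [5] in 1976. For bounded data it was solved in 2003, by Tang [15] in the standard case and by Kohlmann and Tang [11] in the singular case with $G\ge\delta I$. Sun, Xiong and Yong [14] extended these results to uniformly convex costs in 2021. Recently, Zhang, Yang and Meng [17] represented the value of degenerate problems with bounded data by a Riccati equation with a compensating measure. Ackermann, Kruse, Petrov and Popier [1] allowed infinite terminal weights when the state has no diffusion term.

For one-dimensional states, Jeanblanc, Mania, Santacroce and Schweizer [10] identified the value of mean-variance hedging as a maximal solution. Černý and Kallsen [8] showed that a candidate solution with too little integrability can be the wrong one. The uniqueness theorem of Briand and Hu [7] for unbounded terminal values needs a scalar equation with a convex generator, so it does not apply to (1.2). To our knowledge, neither a description of the solution set of (1.2) nor a sharp uniqueness criterion was available for unbounded $G$ or $G^{-1}$.

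This paper makes three contributions. All assume that $|G|$, and in the singular case also $|G^{-1}|$, belongs to $L^p$ for some $p>1$. Solutions of (1.2) are taken in the corresponding class, called *admissible* (Definition 1).

**First**, we classify the admissible solutions (Theorems 1 and 2). Each is the value function of the cost $\mathcal E+\mathfrak b$ for a unique *boundary cost* $\mathfrak b$, a quadratic form that vanishes on $\mathcal U^\infty$. There are a least and a greatest solution. They coincide if and only if $\inf_{\mathcal U^r}\mathcal E(x,\cdot)$ is independent of $r$ for every $x$.

**Second**, we determine which laws of $G$ guarantee uniqueness (Theorem 3). Put
$$\gamma_+=1\vee|G|,\qquad \gamma_-=1\ \text{ (standard case)},\qquad \gamma_-=1\vee|G^{-1}|\ \text{ (singular case)},$$
and let $\gamma_\pm^*$ be their decreasing rearrangements. Uniqueness holds for all coefficients if
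$$\int_0^1\frac{ds}{s\sqrt{\gamma_+^*(s)\,\gamma_-^*(s)}}=\infty. \tag{1.4}$$
Conversely, every matrix law violating (1.4), with $n\ge2$ in the singular case, is the law of the terminal weight of an SRE with uncountably many admissible solutions.

**Finally**, in the singular case (1.3) remains sufficient for solvability in $\bigcup_{r>1}\mathcal U^r$. However, if (1.4) fails, even the finiteness of **Problem 1** can depend on $r$ (Theorem 4).

Several ideas come from other fields. The classification is modelled on the Birman–Kreĭn–Vishik theory of self-adjoint extensions [2], and on Willems' description of the extreme solutions of the algebraic Riccati equation [16]. The density question behind (1.4) is analogous to the "$H=W$" problem for weighted Sobolev spaces. From Zhikov's work on that problem ([18]; see also [3]) we take the strategy of testing an orthogonal element against its own truncations. We combine it with a tail estimate for local martingales in the spirit of Azéma, Gundy and Yor [4]. Our examples use two orthogonal martingales whose product is a strict local martingale, as in Schachermayer [12], arranged like the staircase laminates of Faraco [9].

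Section 2 contains the assumptions, the basic estimates and the bridge problems. Section 3 proves the main results, Section 4 works out an explicit example, and Section 5 concludes.

## 2 Preliminaries and Bridge Problems

### 2.1 Notation and spaces

We write $|\cdot|$ for the Euclidean norm and the operator norm. Stopping times take values in $[0,T]$, $\mathbb E_\sigma=\mathbb E[\,\cdot\mid\mathcal F_\sigma]$, and martingales are taken continuous. The letter $c$ denotes positive constants that depend only on the data and on fixed exponents. Any further dependence is shown by a subscript.

For a random variable $Z\ge0$ and $0<s<1$, let $Z^*(s)=\inf\{\lambda\ge0:\mathbb P(Z>\lambda)\le s\}$. Then
$$\mathbb P(Z>Z^*(s))\le s\le\mathbb P(Z\ge Z^*(s)),\qquad \int_0^1Z^*ds=\mathbb EZ .$$

We also start (1.1) at a stopping time $\sigma$ from an $\mathcal F_\sigma$-measurable state $\chi$. In that case we put
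$$f=\Big(\langle GX(T),X(T)\rangle+\int_\sigma^T\ell\,ds\Big)^{1/2},\qquad \mathcal E_\sigma(\chi,u)=\mathbb Ef^2 .$$
The function $\mathcal E_\sigma^{1/2}$ satisfies the triangle inequality in $(\chi,u)$. For $u=0$ we write $X(s)=\mathbb X(\sigma,s)\chi$. The state started from $X(0)=0$ is denoted by $X^u$.

The space of controls of finite cost is
$$\mathcal W=\Big\{u\in\bigcup_{r>1}\mathcal U^r:\ \|u\|^2:=\mathcal E(0,u)<\infty\Big\}.$$
Let $\mathcal W_\sigma$ be the subspace of controls that vanish on $[0,\sigma]$. If $u\in\mathcal W_\sigma$ and $F\in\mathcal F_\sigma$, then $X^{1_Fu}=1_FX^u$. Hence $1_Fu\in\mathcal W_\sigma$ and $\|1_Fu\|\le\|u\|$.

### 2.2 Assumptions on the coefficients

**Assumption 1.** The processes $A,B,C,D,Q,R$ are bounded and progressively measurable, $G$ is $\mathcal F_T$-measurable, and $Q,R,G$ are symmetric and positive semidefinite.

**Assumption 2** (Standard case)**.** $R\ge\delta I$ and $|G|\in L^p$, for some $\delta>0$ and $p>1$.

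**Assumption 3** (Singular case)**.** $D^\top D\ge\delta I$, $G$ is a.s. invertible, and $|G|,|G^{-1}|\in L^p$, for some $\delta>0$ and $p>1$.

From now on, **Assumption 1** holds together with a fixed one of **Assumptions 2** and **3**, with $p<\infty$. That choice determines $\gamma_-$. We use freely the usual estimates, valid for $1<r<\infty$:
$$\big\|\sup|X|\big\|_{L^r}\le c_r\big(\|\chi\|_{L^r}+\|u\|_{\mathcal U^r}\big),\qquad \mathbb E_\sigma\sup_{s\ge\sigma}|\mathbb X(\sigma,s)|^r\le c_r. \tag{2.1}$$

**Definition 1.** A *solution* of (1.2) is a progressively measurable pair $(P,\Lambda)$ of symmetric matrices satisfying the equation, with $P\ge0$ continuous and $\int_0^T|\Lambda|^2ds<\infty$ a.s. In the singular case $P$ must be positive definite on $[0,T]$. The solution is *admissible* if $\sup_t|P(t)|$, and in the singular case also $\sup_t|P(t)^{-1}|$, belongs to $L^r$ for some $r>1$. Since $P$ determines $\Lambda$, we refer to $P$ as the solution.

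**Remark 1.** Neither integrability requirement can simply be dropped. Take $n=m=1$, $D=1$ and $A=C=Q=R=0$.

If $B=0$ and $G=1$, then $1/(1+S)$ solves (1.2) for every continuous local martingale $S\ge0$ with $S(T)=0$.

If $B=1$, then $e^{-2W(t)-t}/P(t)$ is a positive local martingale for every solution $P$. So there is no solution if $\mathbb E[e^{-2W(T)}/G]=\infty$, which can happen with $G\le1$ and $\mathbb E[1/G]<\infty$.

Fix $q\in(1,p)$ and $\rho\in(1,2)$ with $\frac1{2q}+\frac1\rho<1$, and put $r_0=2p/(p+1)\in(1,2)$. Define
$$\kappa_\pm(t)=(\mathbb E_t\gamma_\pm^q)^{1/q},\qquad \bar\kappa_\pm=\sup_t\kappa_\pm(t),\qquad \tau_k=\inf\{t:\kappa_+(t)+\kappa_-(t)\ge k\}\wedge T,$$
for integers $k>\kappa_+(0)+\kappa_-(0)$. By Doob's inequality, $\bar\kappa_\pm\in L^p$. We have $\kappa_\pm\le k$ on $[0,\tau_k]$, and almost surely $\tau_k=T$ for all large $k$.

**Lemma 1.** *Let $X$ start from $(\sigma,\chi)$, with $\int|u|^2ds<\infty$ a.s., and let $\tau\ge\sigma$ be a stopping time.*

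*(a) If $u=0$, then $\mathbb E_\sigma f^2\le c\,\kappa_+(\sigma)|\chi|^2$.*

*(b) In the singular case, $\|u1_{[\sigma,\tau]}\|_{\mathcal U^r}\le c_r\|\sup_{[\sigma,\tau]}|X|\|_{L^r}$ for $1<r<\infty$.*

*(c) In the singular case, if $\sup|X|\in L^r$ for some $r>1$, then*
$$|X(\tau)|^2\le c\,\kappa_-(\tau)\,(\mathbb E_\tau f^\rho)^{2/\rho}.$$

*Proof.* Part (a) follows from (2.1) and the conditional Hölder inequality.

In the singular case put $Z=CX+Du$ and $D^\dagger=(D^\top D)^{-1}D^\top$. Then $u=D^\dagger(Z-CX)$ and
$$dX=(\tilde AX+\tilde BZ)\,ds+Z\,dW,\qquad \tilde A=A-BD^\dagger C,\quad\tilde B=BD^\dagger, \tag{2.2}$$
where $\tilde A$ and $\tilde B$ are bounded.

Part (b) is the standard estimate of [6], which we recall. Let $S=\sup_{[\sigma,\tau]}|X|$ and $I=\int_\sigma^\tau|Z|^2ds$. By stopping, we may assume that $I$ is bounded. Itô's formula for $|X|^2$ gives $I\le cS^2+4|\int_\sigma^\tau\langle X,Z\rangle dW|$. The Burkholder–Davis–Gundy inequality then yields
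$$\mathbb EI^{r/2}\le c_r\mathbb ES^r+c_r\mathbb E(S^2I)^{r/4}\le c_r'\,\mathbb ES^r+\tfrac12\mathbb EI^{r/2}.$$
Since $|u|\le c(|X|+|Z|)$, this proves (b).

For (c), let $d\Upsilon=-\Upsilon\tilde A\,ds-\Upsilon\tilde B\,dW$ with $\Upsilon(0)=I_n$. By (2.2), $\Upsilon X$ is a local martingale on $[\sigma,T]$, and its supremum is integrable. Thus
$$X(\tau)=\mathbb E_\tau\big[\Upsilon(\tau)^{-1}\Upsilon(T)X(T)\big].$$
All conditional moments of $\Upsilon(\tau)^{-1}\Upsilon(T)$ are bounded by constants, and $|X(T)|\le\gamma_-^{1/2}f$. Now apply the conditional Hölder inequality, with exponent $2q$ for $\gamma_-^{1/2}$ and exponent $\rho$ for $f$. ∎

By Hölder's inequality and (2.1), $\|u\|\le c\|u\|_{\mathcal U^{2p/(p-1)}}$. In particular $\mathcal U^\infty\subset\mathcal W$. We denote the closure of $\mathcal U^\infty$ in $\mathcal W$ by $\mathcal H$.

**Lemma 2.** *The space $\mathcal W$ is a Hilbert space, continuously embedded in $\mathcal U^{r_0}$. Moreover:*

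*(a) $\|u1_{[0,\tau_k]}\|_{\mathcal U^2}\le c_k\|u\|$ for $u\in\mathcal W$;*

*(b) if $u\in\mathcal U^2$ vanishes after $\tau_k$, then $u\in\mathcal H$ and $\|u\|\le c_k\|u\|_{\mathcal U^2}$.*

*Proof.* In the standard case, the embedding and (a) follow from $\delta\|u\|_{\mathcal U^2}^2\le\|u\|^2$.

For $u\in\mathcal W$ and $X=X^u$, put $\bar f=\sup_t(\mathbb E_tf^\rho)^{1/\rho}$. Doob's inequality gives $\|\bar f\|_{L^2}\le c\|u\|$. In the singular case, Lemma 1(c) gives
$$|X^u(t)|\le c\,\kappa_-(t)^{1/2}\bar f,\qquad t\in[0,T]. \tag{2.3}$$
So $\|\sup|X^u|\|_{L^{r_0}}\le c\|u\|$ and $\|\sup_{[0,\tau_k]}|X^u|\|_{L^2}\le c_k\|u\|$. The embedding and (a) now follow from Lemma 1(b).

A Cauchy sequence $(u_j)$ in $\mathcal W$ therefore converges in $\mathcal U^{r_0}$ to some $u$. By (2.1) and Fatou's lemma, $\|u-u_j\|\le\limsup_i\|u_i-u_j\|$. Hence $\mathcal W$ is complete.

The bound in (b) follows from (2.1) on $[0,\tau_k]$ and Lemma 1(a) at $\tau_k$. Switching $u$ off when $\int_0^t|u|^2ds$ reaches $j$ gives controls in $\mathcal U^\infty$. They converge to $u$ in $\mathcal U^2$, and hence in $\mathcal W$. ∎

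In particular, each $\mathcal W_\sigma$ is closed, and $u\mapsto u1_{[0,\tau_k]}$ is a bounded map from $\mathcal W$ into $\mathcal H$.

### 2.3 Bridge problems

We now add to $\mathcal E$ a cost that no control in $\mathcal U^\infty$ incurs.

**Definition 2.** A *boundary cost* is a function $\mathfrak b:\mathcal W\to[0,\infty]$ with the following properties.

1. It is lower semicontinuous, and $\{\mathfrak b<\infty\}$ is a linear subspace on which $\mathfrak b$ is a quadratic form.
2. It vanishes on $\mathcal U^\infty$.
3. It is *local*: $\mathfrak b(u)=\mathfrak b(1_Fu)+\mathfrak b(1_{F^c}u)$ for all $k$, $u\in\mathcal W_{\tau_k}$ and $F\in\mathcal F_{\tau_k}$.

The first two properties imply that $\mathfrak b=0$ on $\mathcal H$, and hence that $\mathfrak b(u+h)=\mathfrak b(u)$ for $h\in\mathcal H$. Formula (3.2) below shows that locality then holds at every stopping time. So the definition does not depend on the choice of $p$ and $q$.

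**Problem 2.** Given a boundary cost $\mathfrak b$, a stopping time $\sigma\le\tau_k$ and $\chi\in L^2(\mathcal F_\sigma;\mathbb R^n)$, determine
$$V_\sigma^{\mathfrak b}(\chi)=\inf_{u\in\mathcal W_\sigma}\{\mathcal E_\sigma(\chi,u)+\mathfrak b(u)\}.$$

We shall reduce **Problem 2** to problems on $[0,\tau_k]$ with bounded data. These are covered by the following known result.

**Proposition 1** ([11, 14, 15])**.** *Let $\tau$ be a stopping time and let $\Pi\ge0$ be a bounded, symmetric, $\mathcal F_\tau$-measurable matrix, uniformly positive in the singular case. Then the SRE on $[0,\tau]$ with $P(\tau)=\Pi$ has a bounded solution such that, for all stopping times $\sigma\le\tau$ and all $\chi\in L^2(\mathcal F_\sigma;\mathbb R^n)$,*
$$\mathbb E\langle P(\sigma)\chi,\chi\rangle=\inf_{u\in\mathcal U^2}\mathbb E\Big[\langle\Pi X(\tau),X(\tau)\rangle+\int_\sigma^\tau\ell\,ds\Big],\qquad X(\sigma)=\chi .$$

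The cited papers treat $\tau=T$; see [14, Section 6] for initial stopping times. For general $\tau$, set $A,B,C,Q$ equal to zero after $\tau$. The state is then a martingale after $\tau$, so the zero control is optimal there and $P(\tau)=\Pi$.

## 3 Solution to the SRE and to Problem 1

### 3.1 All admissible solutions of the SRE

**Theorem 1.** *For every boundary cost $\mathfrak b$ there is an admissible solution $P^{\mathfrak b}$ of (1.2) such that*
$$V^{\mathfrak b}_\sigma(\chi)=\mathbb E\langle P^{\mathfrak b}(\sigma)\chi,\chi\rangle \tag{3.1}$$
*for all $(\sigma,\chi)$ as in **Problem 2**. The map $\mathfrak b\mapsto P^{\mathfrak b}$ is a bijection onto the set of admissible solutions, with inverse*
$$\mathfrak b_P(u)=\lim_{k\to\infty}\mathbb E\big[\langle P(\tau_k)X^u(\tau_k),X^u(\tau_k)\rangle\,1_{\{\tau_k<T\}}\big]. \tag{3.2}$$
*We have $\mathfrak b\le\mathfrak b'$ if and only if $P^{\mathfrak b}\le P^{\mathfrak b'}$. Every admissible solution satisfies*
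$$|P|\le c\kappa_+,\qquad\text{and in the singular case}\qquad|P^{-1}|\le c\kappa_-. \tag{3.3}$$
*For $\sigma=0$, the unique optimal control of **Problem 2** is the feedback $u=\Theta X$ built from $P^{\mathfrak b}$.*

*Proof.* **Step 1: from a boundary cost to a solution.** Fix $\mathfrak b$ and write $V_\sigma=V_\sigma^{\mathfrak b}$. As a partial infimum of a nonnegative quadratic form, $V_\sigma$ is a quadratic form on $L^2(\mathcal F_\sigma;\mathbb R^n)$. Lemma 1(a) and (c) give
$$V_\sigma(\chi)\le c\,\mathbb E[\kappa_+(\sigma)|\chi|^2],\quad\text{and in the singular case}\quad V_\sigma(\chi)\ge c^{-1}\mathbb E[|\chi|^2/\kappa_-(\sigma)]. \tag{3.4}$$

Take $\sigma=\tau_k$ and $F\in\mathcal F_{\tau_k}$. By locality, the cost of $(\chi,u)$ in **Problem 2** is the sum of the costs of $(1_F\chi,1_Fu)$ and $(1_{F^c}\chi,1_{F^c}u)$. The two parts of $u$ can be chosen independently, so
$$V_{\tau_k}(\chi)=V_{\tau_k}(1_F\chi)+V_{\tau_k}(1_{F^c}\chi).$$
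The bounded self-adjoint operator representing $V_{\tau_k}$ thus commutes with every $1_F$. It is therefore multiplication by a symmetric $\mathcal F_{\tau_k}$-measurable matrix $\Pi_k\ge0$, whose columns are the images of the constant basis vectors. By (3.4), $\Pi_k$ is bounded, and it is uniformly positive in the singular case. For $F=\{\tau_k=T\}$ we have $1_Fu=0$ for all $u\in\mathcal W_{\tau_k}$, so $\Pi_k=G$ on this event.

Let $P^k$ be the solution given by Proposition 1 for $(\tau_k,\Pi_k)$, and let $\sigma\le\tau_k$. By Lemma 2, the elements of $\mathcal W_\sigma$ are exactly the sums $u'+u''$ in which $u'\in\mathcal U^2$ is supported in $(\sigma,\tau_k]$ and $u''\in\mathcal W_{\tau_k}$. Since $u'\in\mathcal H$, we have $\mathfrak b(u'+u'')=\mathfrak b(u'')$. Minimizing first over $u''$ gives
$$V_\sigma(\chi)=\inf_{u'}\mathbb E\Big[\int_\sigma^{\tau_k}\ell\,ds+\langle\Pi_kX(\tau_k),X(\tau_k)\rangle\Big]=\mathbb E\langle P^k(\sigma)\chi,\chi\rangle .$$

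The left side does not depend on $k$, so $P^{k+1}=P^k$ on $[0,\tau_k]$. Since $\tau_k=T$ eventually, these processes define a solution $P^{\mathfrak b}$ on $[0,T]$ with terminal value $G$, and it satisfies (3.1). Applying (3.4) with $\sigma=t\wedge\tau_k$ gives (3.3). As $\bar\kappa_\pm\in L^p$, this solution is admissible.

**Step 2: two properties of admissible solutions.** Let $P$ be any admissible solution and write $|z|_K^2=\langle Kz,z\rangle$. For every control, Itô's formula shows that
$$\langle P(t)X(t),X(t)\rangle+\int_\sigma^t\ell\,ds-\int_\sigma^t|u-\Theta X|_K^2\,ds\quad\text{is a local martingale.} \tag{3.5}$$

Take $u=0$ and a deterministic initial pair $(t,x)$. The first two terms in (3.5) form a local submartingale, dominated by the integrable variable $c(1+\sup|P|)\sup|X|^2$. Hence $\langle P(t)x,x\rangle\le\mathbb E_tf^2$, and Lemma 1(a) gives $|P|\le c\kappa_+$. In particular, *$P$ is bounded on each $[0,\tau_k]$.*

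Next let $\sigma\le\tau_k$ and let $\chi$ be bounded. Since $\int|\Theta|^2ds<\infty$ a.s., the closed-loop equation started from $(\sigma,\chi)$ has a unique continuous solution $X$. We claim that *$\hat u=\Theta X1_{(\sigma,T]}$ belongs to $\mathcal W_\sigma$.*

By (3.5), $M=\langle PX,X\rangle+\int_\sigma^\cdot\ell\,ds$ is a nonnegative local martingale with bounded initial value. So $\mathcal E_\sigma(\chi,\hat u)<\infty$, and $\sup M\in L^s$ for all $s<1$. In the standard case, finiteness of the cost gives $\hat u\in\mathcal U^2$. In the singular case,
$$\sup|X|^2\le\sup|P^{-1}|\cdot\sup M,$$
and by Hölder's inequality the right side belongs to $L^{r/2}$ for some $r>1$. Lemma 1(b) then gives $\hat u\in\mathcal U^r$. In both cases $\mathcal E_\sigma(\chi,0)<\infty$, so $\|\hat u\|<\infty$. This proves the claim.

**Step 3: from a solution to a boundary cost.** Keep $(\sigma,\chi)$ as in the claim, and let $u\in\mathcal W_\sigma$ and $j\ge k$. On $[\sigma,\tau_j]$ the process $P$ is bounded, and $\sup|X|\in L^2$ by Lemma 2(a). Localizing in (3.5) therefore gives
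$$\mathbb E\Big[\langle PX,X\rangle(\tau_j)+\int_\sigma^{\tau_j}\ell\,ds\Big]=\mathbb E\langle P(\sigma)\chi,\chi\rangle+\mathbb E\int_\sigma^{\tau_j}|u-\Theta X|_K^2\,ds .$$
The right side increases with $j$. On the left, the running cost together with the terminal term on $\{\tau_j=T\}$ increases to $\mathcal E_\sigma(\chi,u)<\infty$. Hence $\mathbb E[\langle PX,X\rangle(\tau_j)1_{\{\tau_j<T\}}]$ has a limit in $[0,\infty]$. For $\chi=0$, this shows that (3.2) is well defined.

For general $\chi$ the limit is still $\mathfrak b_P(u)$. Indeed, $X=X^u+\mathbb X(\sigma,\cdot)\chi$, the corresponding limit for the second summand is zero by dominated convergence, and the triangle inequality applies. Thus
$$\mathcal E_\sigma(\chi,u)+\mathfrak b_P(u)=\mathbb E\langle P(\sigma)\chi,\chi\rangle+\mathbb E\int_\sigma^T|u-\Theta X|_K^2\,ds. \tag{3.6}$$

For $\sigma=0$ and $\chi=0$ this reads
$$\mathfrak b_P(u)=\mathbb E\int_0^T|u-\Theta X^u|_K^2\,ds-\|u\|^2 .$$
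So $\mathfrak b_P$ is quadratic, and it is lower semicontinuous by Lemma 2 and Fatou's lemma. It vanishes on $\mathcal U^\infty$ by dominated convergence in (3.2). It is local because $X^{1_Fu}=1_FX^u$. Hence $\mathfrak b_P$ is a boundary cost.

By Step 2, the last term of (3.6) vanishes for exactly one $u\in\mathcal W_\sigma$, namely $\hat u$. Comparison with (3.1) gives $P=P^{\mathfrak b_P}$.

**Step 4: the boundary cost is unique.** Let $P=P^{\mathfrak b}$ and $u\in\mathcal W$. Splitting controls at $\tau_k$ as in Step 1, we find
$$m_k:=\inf_{v\in u+\mathcal W_{\tau_k}}\{\|v\|^2+\mathfrak b(v)\}=\mathbb E\Big[\int_0^{\tau_k}\ell\,ds+\langle PX^u,X^u\rangle(\tau_k)\Big]\longrightarrow\|u\|^2+\mathfrak b_P(u).$$
The choice $v=u$ shows that $\mathfrak b_P(u)\le\mathfrak b(u)$.

Conversely, suppose that $\mathfrak b_P(u)<\infty$. Choose $v_k\in u+\mathcal W_{\tau_k}$ with cost at most $m_k+1/k$. This sequence is bounded in $\mathcal W$. Each weak limit point lies in every closed affine space $u+\mathcal W_{\tau_j}$, so it equals $u$. The functional $\|\cdot\|^2+\mathfrak b$ is convex and lower semicontinuous, hence weakly lower semicontinuous. Thus $\|u\|^2+\mathfrak b(u)\le\lim m_k$, and $\mathfrak b=\mathfrak b_P$.

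The two maps are therefore inverse to each other. They preserve order by (3.1) and (3.2), and the assertion about the feedback follows from (3.6). ∎

**Theorem 2.** *For each $r\in(1,\infty]$ there is an admissible solution $P_r$ with*
$$\langle P_r(0)x,x\rangle=\inf_{u\in\mathcal U^r}\mathcal E(x,u),\qquad x\in\mathbb R^n,$$
*such that $P_{r_0}$ is the least admissible solution and $P_\infty$ is the greatest. The following are equivalent:*

*(i) the admissible solution is unique;*

*(ii) $\mathcal H=\mathcal W$;*

*(iii) for every $x$, the value $\inf_{\mathcal U^r}\mathcal E(x,\cdot)$ does not depend on $r$.*

*If these conditions fail, there are uncountably many admissible solutions.*

*Proof.* Let $\mathcal H^r$ be the closure of $\mathcal U^r\cap\mathcal W$ in $\mathcal W$. Let $\mathfrak b_r$ be $0$ on $\mathcal H^r$ and $\infty$ elsewhere. For $F\in\mathcal F_{\tau_k}$, the map $u\mapsto1_F1_{(\tau_k,T]}u$ is bounded on $\mathcal W$ by Lemma 2 and preserves $\mathcal U^r$. It therefore preserves $\mathcal H^r$, which shows that $\mathfrak b_r$ is local. So $\mathfrak b_r$ is a boundary cost, and we put $P_r=P^{\mathfrak b_r}$.

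The value formula holds because $\mathcal E(x,\cdot)$ is continuous on $\mathcal W$ and infinite on $\mathcal U^r\setminus\mathcal W$. Since $\mathcal H^{r_0}=\mathcal W$ and $\mathcal H^\infty=\mathcal H$, every boundary cost lies between $\mathfrak b_{r_0}=0$ and $\mathfrak b_\infty$. Theorem 1 now gives the extremality, and (i)⇔(ii)⇒(iii).

Assume (iii), so that $P_{r_0}(0)=P_\infty(0)$. Let $X$ be the closed-loop state for $P_\infty$, started from $x$. By (3.5), $\langle(P_\infty-P_{r_0})X,X\rangle$ is a nonnegative local supermartingale starting at zero, so it vanishes. The fundamental matrix of a linear SDE is invertible and $x$ is arbitrary. Hence $P_\infty=P_{r_0}$, which is (i).

If uniqueness fails, choose $t\in(0,T)$ such that $E=\{P_{r_0}(t)\ne P_\infty(t)\}$ has positive probability. For each $F\in\mathcal F_t$, the process $1_FP_{r_0}+1_{F^c}P_\infty$ solves (1.2) on $[t,T]$. By (3.3), its value at $t$ satisfies our assumptions on a terminal weight. Theorem 1 with horizon $t$ therefore extends it to an admissible solution on $[0,T]$. As $\mathcal F_t$ is atomless, the sets $F\subset E$ give uncountably many distinct solutions. ∎

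### 3.2 A sharp condition on the law of the terminal weight

**Theorem 3.** *(a) If (1.4) holds, then (1.2) has exactly one admissible solution.*

*(b) Let $\nu$ be any law of an $n\times n$ terminal weight allowed by **Assumption 2**, or by **Assumption 3** with $n\ge2$, for which (1.4) fails. Then there is a system satisfying **Assumption 1** and the same case assumption, with $G\sim\nu$, whose SRE has uncountably many admissible solutions. One can take $m=1$, $B=C=Q=0$ and $D,R$ deterministic.*

*Proof of (a).* Suppose that $0\ne u\in\mathcal W$ is orthogonal to $\mathcal H$. We show that (1.4) fails, which suffices by Theorem 2. Put $X=X^u$ and
$$Y(t)=\mathbb E_t\Big[\mathbb X(t,T)^\top GX(T)+\int_t^T\mathbb X(t,s)^\top QX\,ds\Big].$$
This process has a continuous version, because $\mathbb X(t,s)=\mathbb X(0,s)\mathbb X(0,t)^{-1}$. We have $|GX(T)|\le\gamma_+^{1/2}f$ and $\int|QX|ds\le cf$. So the conditional Hölder inequality gives
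$$|Y(t)|\le c\,\kappa_+(t)^{1/2}\bar f, \tag{3.7}$$
with $\bar f\in L^2$ as in the proof of Lemma 2.

Let $M=\langle X,Y\rangle+\int_0^\cdot\ell\,ds$. For a stopping time $\sigma\le\tau_k$, the control $u1_{[0,\sigma]}$ belongs to $\mathcal H$ by Lemma 2. Its state equals $X$ before $\sigma$ and $\mathbb X(\sigma,\cdot)X(\sigma)$ afterwards. The variable $M(\sigma)$ is integrable by (3.7) and Lemma 2(a), and conditioning on $\mathcal F_\sigma$ gives
$$0=(u,u1_{[0,\sigma]})_{\mathcal W}=\mathbb EM(\sigma).$$
Hence $M$ is a continuous local martingale with $M(0)=0$ and $M(T)=f^2$.

Put $S=-\min_tM(t)$. Stopped on reaching $-\lambda$, the process $M$ is a supermartingale. Therefore
$$\mathbb E[f^21_{\{S<\lambda\}}]\le\lambda\,\mathbb P(S\ge\lambda).$$
As $\lambda\to\infty$, the left side tends to $\|u\|^2>0$. It follows that
$$S^*(s)\ge\|u\|^2/(2s)\quad\text{for all small }s. \tag{3.8}$$

On the other hand,
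$$S\le\sup_t|X(t)||Y(t)|\le(\bar\kappa_+\bar\kappa_-)^{1/2}Z$$
for some $Z\in L^1$. In the singular case take $Z=c\bar f^2$, by (2.3) and (3.7). In the standard case take $Z=c\bar f\sup|X|$. A union bound gives $S^*(3s)\le(\bar\kappa_+^*(s)\bar\kappa_-^*(s))^{1/2}Z^*(s)$. Since $Z^*$ is integrable and $\bar\kappa_\pm\ge1$, (3.8) implies
$$\int_0^1\frac{ds}{s\sqrt{\bar\kappa_+^*(s)\bar\kappa_-^*(s)}}<\infty. \tag{3.9}$$

It remains to compare $\bar\kappa_\pm^*$ with $\gamma_\pm^*$. We drop the sign and put $\theta=p/(p-q)$ and $a=\gamma^*(s^\theta)\ge1$. By Hölder's inequality,
$$\mathbb E[\gamma^q1_{\{\gamma>a\}}]\le\|\gamma\|_{L^p}^q\,s^{\theta(1-q/p)}=\|\gamma\|_{L^p}^q\,s .$$
Doob's weak inequality gives $\mathbb P(\bar\kappa^q>a^q+\|\gamma\|_{L^p}^q)\le s$. Thus $\bar\kappa^*(s)\le c\,\gamma^*(s^\theta)$. Insert this in (3.9) and substitute $s'=s^\theta$, which changes $ds/s$ only by a constant factor. The integral in (1.4) is then finite. ∎

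Part (b) uses the following pair of martingales. Let $t_0<t_1<\cdots$ be points of $[0,T]$, and call $[t_j,t_{j+1})$ *even* or *odd* according to $j$. Let $E_j$ be an event of probability $\pi_j\in(0,\frac34]$ determined by $W(t_{j+1})-W(t_j)$. Let $N$ be the first $j\ge0$ for which $E_j$ fails, and put
$$a_j=\prod_{i<j,\ i\text{ even}}\pi_i,\qquad b_j=\prod_{i<j,\ i\text{ odd}}\pi_i,\qquad \xi=\frac{1_{\{N\text{ odd}\}}}{a_N},\qquad\eta=\frac{1_{\{N\text{ even}\}}}{b_N}.$$

**Lemma 3.** *We have $\mathbb E\xi=\mathbb E\eta=1$ and $\xi\eta=0$. The martingale $\mathbb E_t\xi$ moves only on even intervals, and $\mathbb E_t\eta$ moves only on odd intervals. For every random variable $w>0$,*
$$\mathbb E[w\xi^2]=\sum_{j\text{ odd}}(1-\pi_j)\frac{b_j}{a_j}\,\mathbb E[w\mid N=j],\qquad \mathbb E\frac{\eta^2}{w}=\sum_{j\text{ even}}(1-\pi_j)\frac{a_j}{b_j}\,\mathbb E\Big[\frac1w\,\Big|\,N=j\Big]. \tag{3.10}$$

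*Proof.* We have $\mathbb P(N\ge j)=a_jb_j$ and $\mathbb P(N=j)=(1-\pi_j)a_jb_j$, which gives (3.10). Moreover,
$$\mathbb E[\xi1_{\{N\ge j\}}]=\sum_{i\ge j}(b_i-b_{i+1})=b_j .$$
So $\mathbb E\xi=1$, and $\mathbb E_{t_j}\xi$ equals $1/a_j$ on $\{N\ge j\}$ and $\xi$ on $\{N<j\}$. For odd $j$ we have $a_{j+1}=a_j$, and $\xi=1/a_j$ on $\{N=j\}$. Thus $\mathbb E_{t_{j+1}}\xi=\mathbb E_{t_j}\xi$. The martingale is also constant before $t_0$ and after $\lim t_j$. The argument for $\eta$ is symmetric. ∎

Accordingly, $\mathbb E_t\xi=1+\int_0^tu^\circ dW$ for a process $u^\circ$ supported on the even intervals.

*Proof of Theorem 3(b).* **Step 1: the probabilities.** Put $\alpha_0=\beta_0=1$, and for $k\ge1$ put $\alpha_k=\gamma_+^*(2^{-k})$ and $\beta_k=\gamma_-^*(2^{-k})$. These sequences are nondecreasing, and $\sum(\alpha_k\beta_k)^{-1/2}<\infty$ because (1.4) fails.

Let $\tilde\alpha_k=\min_{i\le k}2^{k-i}\alpha_i$, and define $\tilde\beta_k$ likewise. Then
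$$1\le\tilde\alpha_k\le\alpha_k,\qquad 1\le\tilde\alpha_{k+1}/\tilde\alpha_k\le2,\qquad \tilde\alpha_k\ge\min(\alpha_{\lfloor k/2\rfloor},2^{k/2}),$$
and the same holds for $\tilde\beta_k$. So $\tilde\alpha_k\tilde\beta_k\ge\min(\alpha_{\lfloor k/2\rfloor}\beta_{\lfloor k/2\rfloor},2^{k/2})$, and
$$\sum_k(\tilde\alpha_k\tilde\beta_k)^{-1/2}<\infty. \tag{3.11}$$

We use Lemma 3 with $t_0=0$, $t_j\uparrow T/3$ and
$$s_k=\sqrt{\tilde\alpha_k/\tilde\beta_k},\qquad\pi_{2k}=\tfrac12\sqrt{s_{k+1}/s_k},\qquad\pi_{2k+1}=\tfrac12\sqrt{s_k/s_{k+1}} .$$
Then $\pi_j\in[\frac14,\frac34]$, $\mathbb P(N\ge2k)=4^{-k}$ and $a_{2k}/b_{2k}=s_k$.

**Step 2: the terminal weight.** For $k\ge1$, let
$$\nu_{2k}=\nu(\,\cdot\mid\gamma_+\ge\alpha_k),\qquad\nu_{2k+1}=\nu(\,\cdot\mid\gamma_-\ge\beta_k).$$
Both measures are at most $2^k\nu$. Hence
$$\nu':=\sum_{j\ge2}\mathbb P(N=j)\,\nu_j\le\sum_{k\ge1}\tfrac34\,4^{-k}2^k\,\nu=\tfrac34\,\nu .$$
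The mass of $\nu'$ is $\frac14$, so $\nu_0=\nu_1=\frac43(\nu-\nu')$ is a probability measure. Choose $G$ as a function of $N$ and $W(2T/3)-W(T/3)$, with conditional law $\nu_j$ given $N=j$. Then $G\sim\nu$.

**Step 3: the coefficients.** Take $m=1$ and $B=C=Q=0$, and let $D=e_1$ on the even intervals. In the standard case, take $R=1$ and $D=0$ at all other times. In the singular case, take $R=0$ and $D=e_2$ at all other times.

Let $g$ be the largest eigenvalue of $G$ if $N$ is even, and the smallest if $N$ is odd. Choose an $\mathcal F_{2T/3}$-measurable unit eigenvector $v$ for $g$ with $\langle v,e_1\rangle\ge0$. Let $A=0$ before $2T/3$. Afterwards, let $A$ be the generator of a rotation in the plane of $e_1$ and $v$, with $e^{AT/3}e_1=v$. It is skew-symmetric and can be chosen with $|A|\le3\pi/(2T)$.

Put $w=R+g$, so that $1/\gamma_-\le w\le2\gamma_+$. For all $k\ge0$,
$$\mathbb E[w\mid N=2k+1]\le c/\beta_k,\qquad\mathbb E[1/w\mid N=2k]\le c/\alpha_k .$$
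Indeed, if $\beta_k>1$ we are in the singular case, and $w\le1/\beta_k$ on $\{N=2k+1\}$. If $\alpha_k>1$, then $w\ge\alpha_k$ on $\{N=2k\}$. In the remaining cases the conditional law of $G$ is at most $\frac43\nu$, and $\gamma_\pm$ are integrable. By (3.10) and (3.11),
$$\mathbb E[w\xi^2]+\mathbb E[\eta^2/w]\le c\sum_k\Big(\frac1{s_k\beta_k}+\frac{s_k}{\alpha_k}\Big)<\infty .$$
Hölder's inequality then gives $\xi,\eta\in L^{r_0}$.

**Step 4: failure of density.** By the Burkholder–Davis–Gundy inequality, $u^\circ\in\mathcal U^{r_0}$. Moreover $X^{u^\circ}(T)=(\xi-1)v$, so $\|u^\circ\|^2=\mathbb E[w(\xi-1)^2]<\infty$. Thus $u^\circ\in\mathcal W$.

Consider the linear functional
$$L(u)=\mathbb E\big[\eta\,\langle v,X^u(T)\rangle\big].$$
We have $g\langle v,z\rangle^2\le\langle Gz,z\rangle$ for all $z$. When $R=1$ we also have $\mathbb E|X^u(T)|^2\le\mathbb E\int|u|^2ds$, since $A$ is skew-symmetric and $|D|\le1$. Hence $|L(u)|^2\le\mathbb E[\eta^2/w]\,\|u\|^2$, and $L$ is continuous on $\mathcal W$.

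Let $u\in\mathcal U^\infty$. Conditioning on $\mathcal F_{2T/3}$ gives $L(u)=\mathbb E[\eta X_1^u(2T/3)]$. Up to time $2T/3$, the first coordinate $X_1^u$ is a martingale with all moments, and it moves only on even intervals. Its product with $\mathbb E_t\eta$ is thus a local martingale with integrable supremum, so $L(u)=0$.

Therefore $L$ vanishes on $\mathcal H$, whereas $L(u^\circ)=\mathbb E[\eta(\xi-1)]=-1$. So $\mathcal H\ne\mathcal W$, and Theorem 2 completes the proof. ∎

**Remark 2.** By Fubini's theorem, (1.4) is equivalent to
$$\int_0^1\log\mathbb P\big(\lambda_{\min}(G)\le\varepsilon^2\big)\,d\varepsilon=-\infty\qquad\text{(singular case, $G$ bounded)},$$
$$\int_1^\infty t^{-2}\log\mathbb P\big(|G|\ge t^2\big)\,dt=-\infty\qquad\text{(standard case)}.$$
Thus, for bounded $G$ in the singular case, uniform positivity can be replaced by $\mathbb E\exp(\epsilon|G^{-1}|^{1/2})<\infty$ for some $\epsilon>0$. For $n\ge2$, the exponent $\frac12$ cannot be lowered. A nonconstant lognormal multiple of the identity violates (1.4) in both cases.

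Since $\gamma^*(e^{-j})\le e\|\gamma\|_{L^j}$, condition (1.4) also follows from the Carleman-type condition
$$\sum_j\big(\|\gamma_+\|_{L^j}\|\gamma_-\|_{L^j}\big)^{-1/2}=\infty .$$
This is weaker than the analogue of Zhikov's condition [18], which is $\liminf_jj^{-2}\|\gamma_+\|_{L^j}\|\gamma_-\|_{L^j}<\infty$.

**Remark 3.** A particular system can have a unique admissible solution without (1.4). This happens in the singular case whenever $m=n$ and $Q=R=0$, as in the portfolio model of [13]. Given $u\in\mathcal W$, solve (2.2) backwards from $X^u(T)1_{\{|X^u(T)|\le j\}}$. This yields initial states $x_j$ and controls $u_j\in\mathcal U^{2p/(p-1)}\subset\mathcal H$ with $\mathcal E(x_j,u_j-u)\to0$. Lemma 1(c) gives $x_j\to0$, so $u_j\to u$ in $\mathcal W$.

### 3.3 Solution to Problem 1

**Theorem 4.** *(a) If (1.4) holds, then for all $x,\bar G,\zeta$ the value of **Problem 1** is the same for every $r\in(1,\infty]$.*

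*(b) In the singular case, if (1.3) holds, then $J(x;\cdot)$ has a unique minimizer in $\bigcup_{r>1}\mathcal U^r$, and this minimizer belongs to $\mathcal U^{r_0}$. Condition (1.4) is not needed.*

*(c) There are a singular system and a matrix $\bar G$ such that, for all $x$ and $\zeta$, the value of **Problem 1** is finite for $r=2$ and equals $-\infty$ for every $r\in(1,2)$. In this system $A,B,C,D,Q,R$ are deterministic, and $G=gI_2$, where $0<g\le1$ and $1/g$ has moments of all orders.*

*Proof of (a) and (b).* We have $J=\infty$ on $\mathcal U^r\setminus\mathcal W$. By Lemma 2, the map $d(u)=\mathbb EX^u(T)$ is continuous on $\mathcal W$. So on $\mathcal W$,
$$J(x;u)=\|u\|^2+\langle\bar Gd(u),d(u)\rangle+\text{a continuous affine function of }u. \tag{3.12}$$
Under (1.4), $\mathcal U^\infty$ is dense in $\mathcal W$ by Theorems 2 and 3. This proves (a).

For (b), put $H=\mathbb E[G^{-1}]^{-1}$ and $\lambda=Hd(u)$. Take expectations in
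$$\langle GX^u(T),X^u(T)\rangle\ge2\langle\lambda,X^u(T)\rangle-\langle G^{-1}\lambda,\lambda\rangle$$
to get $\|u\|^2\ge\langle Hd(u),d(u)\rangle$. Choose $\epsilon\in(0,1)$ with $\bar G+(1-\epsilon)H\ge0$. The quadratic part of (3.12) is then at least $\epsilon\|u\|^2$. Hence $J(x;\cdot)$ has a unique minimizer on the Hilbert space $\mathcal W\subset\mathcal U^{r_0}$. ∎

Part (c) is proved in the next section.

## 4 An Example with Two Accounts

An investor holds two accounts over the horizon $T=2$. On $[0,1)$ only the first asset is traded, and its Sharpe ratio is $2$. Afterwards neither asset has a risk premium, and the two are traded in alternate periods.

Precisely, take $n=2$, $m=1$, $A=C=Q=R=0$ and $t_j=2-2^{-j}$. Let $B=2e_1$ on $[0,1)$ and $B=0$ afterwards. Let $D=e_1$ on $[0,1)$ and on the even intervals, and $D=e_2$ otherwise. In Lemma 3 choose
$$\pi_{2k}=\frac{k+1}{2(k+3)},\qquad\pi_{2k+1}=\frac12 .$$
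The weights are $\bar G=-\frac12I_2$ and $G=gI_2$, where
$$g=1\ \text{ if $N$ is even},\qquad g=\frac1{(k+2)^2(k+3)^2}\ \text{ if }N=2k+1 .$$
Since $\mathbb P(N\ge j)\le2^{-j}$, the variable $1/g$ has moments of all orders.

Put $s_k=2/((k+1)(k+2))$, so that $s_0=1$ and $\sum_{k\ge1}s_k=1$. Then $a_{2k}/b_{2k}=s_k$ and $a_{2k+1}/b_{2k+1}=s_{k+1}/2$. Formula (3.10) gives
$$\mathbb E[g\xi^2]=\frac14\sum_{k\ge0}s_{k+1}=\frac14,\qquad \mathbb E[\eta^2/g]=\mathbb E\eta^2=\sum_{k\ge0}\Big(s_k-\frac{s_{k+1}}2\Big)=\frac32 .$$

*Proof of Theorem 4(c).* Let $u\in\mathcal U^2$. Then $\mathbb EX_2^u(2)=0$. After time $1$, the processes $X_1^u$ and $\mathbb E_t\eta$ are orthogonal square-integrable martingales, and $\mathbb E_1\eta=1$. Therefore
$$\mathbb EX_1^u(2)=\mathbb EX_1^u(1)=\mathbb E[\eta X_1^u(2)].$$
The Cauchy–Schwarz inequality gives $|d(u)|^2\le\frac32\|u\|^2$. So the quadratic part of (3.12) satisfies
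$$\|u\|^2-\tfrac12|d(u)|^2\ge\tfrac14\|u\|^2 ,$$
and $J(x;\cdot)$ is bounded below on $\mathcal U^2$.

Now take $u=\frac12$ on $[0,1)$, so that $\chi:=X_1^u(1)=1+W(1)/2$. Continue with $u=\chi u^\circ$. Then $X^u(2)=\chi\xi e_1$, and $\chi$ is independent of $(\xi,g)$. Since $\mathbb E[g\xi^2]<\infty$ and $1/g$ has all moments, $\xi\in L^r$ for every $r<2$. Hence $u\in\mathcal U^r$ for every $r\in(1,2)$. Finally $d(u)=e_1$, and
$$\|u\|^2-\tfrac12|d(u)|^2=\tfrac54\cdot\tfrac14-\tfrac12=-\tfrac3{16}.$$
Thus $J(x;\lambda u)\to-\infty$ as $\lambda\to\infty$. ∎

After time $1$, this strategy stakes the whole first account in each period in which its asset is traded. The account is either emptied, in a scenario with $g=1$, or left with a large balance, in a scenario where $g$ is small. The wealth remains a uniformly integrable martingale, so its mean is preserved. The dispersion is moved into the scenarios where it is hardly penalized.

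## 5 Concluding Remarks

We have replaced the uniform bounds on the terminal weight by moments of order greater than one. The SRE remains solvable, and its admissible solutions are parametrized by boundary costs. It has only one such solution exactly when the value of the cost $\mathcal E$ does not depend on the class $\mathcal U^r$. Condition (1.4) is the exact requirement on the law of $G$ for this to hold for all coefficients, with $n\ge2$ in the singular case. In the singular case, the harmonic mean condition of [13] continues to give an optimal control in $\bigcup_{r>1}\mathcal U^r$.

Two questions are left open.

1. Which matrices between $P_{r_0}(0)$ and $P_\infty(0)$ are initial values of admissible solutions?
2. Theorem 3(b) uses a random $A$ to align the extreme eigenvectors of $G$. What is the sharp condition on the law of $G$ for systems with $A=B=C=0$?
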